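# On the Trade-off between Rounds and Collusion in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Beimel, Haitner, Nissim, and Stemmer [TCC 2020] proved that two rounds of shuffling suffice for every finite differentially private computation when a majority of the parties is honest, and that some tasks need both rounds. Bitansky, Erabelli, Garg, and Ishai [2025] showed that one round suffices when no party colludes with the analyzer. We show that, apart from monotonicity, these are the only constraints on how a finite round complexity can depend on the fraction of colluding parties.

We consider semi-honest parties, information-theoretic $(1,\delta)$-differential privacy with negligible $\delta$, and unbounded communication. Let $R(c)$ be the number of rounds that a task needs against coalitions of $cn$ out of $n$ parties. We prove that a function $R:[0,1)\to\{1,2,\dots\}$ arises from some task if and only if it is non-decreasing, $R(0)=1$, and $R(c)\le2$ for $c<1/2$.

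The main example is a *shared pointer* problem over tables of size $N$. For every fixed rational $\alpha\in[1/2,1)$ and every fixed $k\ge2$, a version of this problem is solvable by $\mathrm{polylog}(N/\delta)$ parties in one round against any fixed fraction below $\alpha$, and in $k$ rounds against all coalitions. Against a fraction $\alpha$, however, $k-1$ rounds require $\Omega(\sqrt N)$ parties, which is tight up to $\mathrm{polylog}(N/\delta)$ factors.

**Keywords:** Shuffle model, Differential privacy, Round complexity, Pointer chasing

## 1 Introduction

In the shuffle model of differential privacy [BEM+17, CSU+19, EFM+19], parties send messages through a channel that publishes them without the names of their senders. An untrusted analyzer computes the result from the published messages. A coalition of parties can strip its own messages from the output of the channel, so the protection offered by the shuffle weakens as the coalition grows.

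Beimel, Haitner, Nissim, and Stemmer [BHNS20] initiated the study of interaction in this model. With an honest majority, they compiled every finite curator algorithm into a two-round protocol. They also defined the nested common element problem, in which $\alpha n$ parties agree on an index and the other parties hold vectors that agree at this index. The problem has no one-round protocol against coalitions of size $\alpha n$, but it has a two-round protocol against coalitions of size $cn$ for every $c<1$.

This raises two questions. Does the bound of two rounds extend beyond an honest majority, at least for tasks that remain solvable there? If it does not, is one half the only threshold that matters, or can the round complexity keep changing as the coalition grows?

### 1.1 Our results

Throughout, parties are semi-honest and privacy is information-theoretic. Our lower bounds allow any number of messages of any length, public randomness, and a different randomizer for each party.

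**A characterization of round profiles.** The *round profile* of a task maps $c$ to the least number of rounds in which the task can be solved with probability $1-o(1)$ and with $(1,n^{-\omega(1)})$-differential privacy against coalitions of size $cn$. In Section 6 we prove the following.

**Theorem 1.1.** *A function $R:[0,1)\to\{1,2,\dots\}$ is the round profile of some task if and only if it is non-decreasing, $R(0)=1$, and $R(c)\le2$ for all $c<1/2$. The task can be chosen to have inputs of length polynomial in $n$, where $n$ ranges over the large powers of two.*

Necessity follows from [BHNS20] and [BEGI25]. Our contribution is the converse. For example, one task takes a single round for all $c<0.9$ and a thousand rounds at $c=0.9$. Another takes finitely many rounds for each $c<1$, but unboundedly many as $c\to1$.

**A lower-bound technique for interactive protocols.** A private protocol reveals little about most entries of the tables held by a set of parties. In Section 3 we show that this set knows one round in advance which entries are the exceptions. Hence, if it does not yet know which entry is relevant, that entry can be changed without the other parties noticing in the next round. We apply this lemma to two problems.

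**The $k$-fold nested common element problem.** In Section 4 we iterate the problem of [BHNS20], with $k$ layers of tables of size $N$ held alternately by the two halves of the parties. With $k$ rounds, $\tilde O(k\log N/\varepsilon^2)$ parties suffice. With $k-1$ rounds and coalitions of size $\lceil n/2\rceil$, one needs $\Omega(\sqrt N/(k^{3/2}\varepsilon))$ parties, provided that $\varepsilon\le1$ and $\delta=o(1/(kn))$.

**The shared pointer problem.** To move the threshold away from one half, in Section 5 we secret-share each pointer among groups of parties. The degree of the sharing determines a threshold $\alpha$, which can be any rational number in $(0,1)$. For fixed $\alpha$, fixed depth $k\ge2$, and $N=\Theta(n^3)$, the round profile is:

| Colluding fraction | Rounds |
|---|---|
| $c<\alpha$ | $1$ |
| $\alpha\le c<1/2$ | $2$ |
| $c\ge\max\{\alpha,1/2\}$ | $k$ |

When $\alpha>1/2$, in every split of the groups into two sides, one side can compute the answer from its own inputs. Our proof therefore follows many splits together, and passes through inputs that violate the promise of the problem.

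Our tasks are designed for these separations, and the parties in them have fixed roles. The protocols behind Theorem 1.1 may use superpolynomial communication. We do not characterize profiles that take the value $\infty$.

### 1.2 Other related work

The shuffle model lower bounds of [BCJM21, CU21, CGKM21] are for one round. Zhang et al. [ZTD+26] compare one and two rounds for sparse linear models. Asi et al. [AFN+26] prove a sample lower bound for selection that allows adaptivity, for algorithms that query a Gaussian aggregation oracle and account for privacy by composition.

The closest result on rounds is by Joseph, Mao, and Roth [JMR20], who used pointer chasing [NW93] to separate $k-1$ from $k$ rounds in the sequentially interactive local model. Their problem takes only one round in the shuffle model, as Balcer and Cheu [BC20] showed, because many parties hold identical tables. In our problems the parties need to agree only along the path.

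For exact secure computation, Kushilevitz [Kus92] proved a two-party round hierarchy. Chor, Geréb-Graus, and Kushilevitz [CGK94] constructed functions that are $t$-private but not $(t+1)$-private, for each $\lceil n/2\rceil\le t\le n-2$. These results do not apply to differentially private protocols, which may leak much more than their output.

Splitting the parties into two sides goes back to Chor and Kushilevitz [CK91]. McGregor et al. [MMP+10] used the product structure of two-party transcripts to prove lower bounds for differential privacy. The idea of applying fingerprinting [Tar08, BUV18] to tables that disagree away from the relevant entry is from [BHNS20], and the one-round protocol of Section 5.2.1 adapts their protocol for the nested common element problem.

## 2 Preliminaries

### 2.1 The communication model

We use the model of [BHNS20] with an analyzer. The parties are identified with $[n]$, and $\bar S=[n]\setminus S$. Each party starts with an input, private coins for the whole execution, and a public random string $W$. All coins come from finite probability spaces.

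In each round, every party sends a finite multiset of messages, determined by what it started with and by the earlier shuffle outputs. The shuffle then publishes the union of these multisets. A public channel is the special case in which messages carry the sender's name.

The view $\mathrm{View}^r_S$ consists of $W$, the inputs and coins of $S$, and the first $r$ shuffle outputs. The analyzer has no input and sends nothing. It computes its output from the final view of $S=\emptyset$.

**Definition 2.1.** A protocol is *$(\varepsilon,\delta)$-differentially private against coalitions of size $t$* if the following holds for every $C\subseteq[n]$ with $|C|\le t$. For every two input vectors $\mathbf x,\mathbf x'$ that differ only in the input of one party outside $C$, and every event $E$, the final view satisfies
$$\Pr[\mathrm{View}_C(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathrm{View}_C(\mathbf x')\in E]+\delta .$$

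**Definition 2.2 (Round profile).** A *task* specifies, for infinitely many $n$, finite input and output domains and the acceptable outputs for each input vector. A family of protocols for the task is *admissible at $c$* if

1. it is $(1,n^{-\omega(1)})$-differentially private against coalitions of size $cn$, and
2. its worst-case probability of an acceptable output is $1-o(1)$.

The *round profile* maps $c\in[0,1)$ to the least integer $r\ge1$ for which an admissible $r$-round family exists, or to $\infty$ if there is none.

We write $\mathrm{SD}$ for statistical distance. Let $\mathcal X$ be a set of size $N$. For jointly distributed $v\in\mathcal X$ and $V$, define
$$\mathrm{leak}(v\mid V)=\mathrm{SD}\big((V,v),(V,U)\big),$$
where $U$ is uniform on $\mathcal X$ and independent of everything else. Replacing $V$ by a function of $V$ cannot increase this quantity. Any guess of $v$ from $V$ is correct with probability at most $1/N+\mathrm{leak}(v\mid V)$.

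### 2.2 Known protocols

**Theorem 2.3 (Secure addition [IKOS06]; see [BHNS20, Theorem B.4]).** *For every finite abelian group and every $\kappa>0$, there is a one-round protocol in which the analyzer learns the sum of the parties' group elements. The view of any coalition can be simulated, within statistical distance $\kappa$, from its own elements and the sum.*

Replacing an ideal addition by this protocol adds at most $(1+e^\varepsilon)\kappa$ to $\delta$ [BHNS20, Lemma 2.12].

**Theorem 2.4.** *Let $\mathcal A$ be an $(\varepsilon,\delta)$-differentially private curator algorithm with a finite domain and finitely many random bits, and let $\kappa>0$. Each of the following settings has an $(\varepsilon,\delta+(1+e^\varepsilon)\kappa)$-differentially private protocol whose output is within statistical distance $\kappa$ of the output of $\mathcal A$:*

1. *two rounds, against coalitions of fewer than $(n-1)/2$ parties* [BHNS20, Remark 3.5 and Corollary 3.6];
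2. *one round, against the analyzer alone* [BEGI25].

Item 2 is the statistically secure protocol of [BEGI25] for general functions, with one party supplying the random bits of $\mathcal A$.

### 2.3 Fingerprinting

**Definition 2.5.** For $\gamma\in(0,1)$, a *$\gamma$-sample* is a pair $(p,Y)$ drawn as follows. The biases $p[x]$, for $x\in\mathcal X$, are independent. Each equals $0$ with probability $(1-\gamma)/2$, equals $1$ with probability $(1-\gamma)/2$, and otherwise equals $\sin^2(\phi/2)$ for a uniform $\phi\in(0,\pi)$. Given $p$, the matrix $Y$ has independent entries $Y[i,x]\sim\mathrm{Bernoulli}(p[x])$.

**Lemma 2.6.** *Let $(p,Y)$ be a $\gamma$-sample with at most $n$ rows. Let $M$ be $(\varepsilon,\delta)$-differentially private with respect to changing one row, where $\varepsilon\le1$. Let $d_x$ be the statistical distance between the laws of $M(Y)$ given $p[x]=0$ and given $p[x]=1$. Then*
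$$\frac1N\sum_{x\in\mathcal X}d_x\ \le\ \eta_\gamma:=7n\Big(\frac{\varepsilon}{\sqrt{\gamma N}}+\delta\Big).$$

This is a form of the standard fingerprinting argument [Tar08, SU15, DSS+15]. Appendix A contains a proof.

## 3 Replacing an Entry in an Interactive Protocol

In the next lemma, $u$ is the relevant entry and $Z$ is all the randomness of the inputs other than one $\gamma$-sample. The lemma allows the parties in $\bar S$ to know $u$ from the start, and their inputs to be correlated with those of $S$.

**Lemma 3.1.** *Let $\Pi$ be $(\varepsilon,\delta)$-differentially private against coalitions of size $t$, where $\varepsilon\le1$. Let $G\subseteq S\subseteq[n]$ with $|\bar S|\le t$. Let $(p,Y)$ be a $\gamma$-sample with rows indexed by $G$, let $Z$ be independent of $(p,Y)$, and let $Z'$ and $u\in\mathcal X$ be functions of $Z$. Run $\Pi$ on inputs such that:*

- *the input of each $i\in G$ is a function of $Z'$ and row $i$ of $Y$;*
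- *the inputs of $S\setminus G$ are functions of $Z'$;*
- *the inputs of $\bar S$ are functions of $Z$.*

*Fix a round $r\ge1$. For $b\in\{0,1\}$, let $\mathcal D_b$ be the law of $(\mathrm{View}^r_{\bar S},Z)$ given $p[u]=b$. Then*
$$\mathrm{SD}(\mathcal D_0,\mathcal D_1)\ \le\ \eta_\gamma+\frac{\mathrm{leak}(u\mid \mathrm{View}^{r-1}_S,Z')}{1-\gamma}.$$

*Proof.* Let $O=(\mathrm{View}^r_{\bar S},Z)$. For each value of $Z$, changing a row of $Y$ affects only the input of one party outside $\bar S$. So $Y\mapsto O$ is $(\varepsilon,\delta)$-differentially private, and Lemma 2.6 applies to it. Define
$$B_x=\big|\Pr[p[x]=0\mid O]-\Pr[p[x]=1\mid O]\big|\in[0,1].$$
The events $p[x]=0$ and $p[x]=1$ each have probability $(1-\gamma)/2$, so Bayes' rule gives $\mathbb E[B_x]=(1-\gamma)d_x$. The same calculation applies to the index $u$, since it is a function of $O$ and is independent of $p$. Thus
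$$\mathbb E[B_U]\le(1-\gamma)\,\eta_\gamma,\qquad \mathbb E[B_u]=(1-\gamma)\,\mathrm{SD}(\mathcal D_0,\mathcal D_1).\tag{1}$$

We now show that the vector $(B_x)_x$ is determined by $(\mathrm{View}^{r-1}_S,Z')$. Let $m_\ell$ and $\bar m_\ell$ be the multisets sent in round $\ell$ by $S$ and by $\bar S$, and put
$$\tau=(W,m_1,\bar m_1,\dots,m_{r-1},\bar m_{r-1},m_r).$$
Each side can subtract its own messages from a shuffle output, so $\tau$ is a function of $\mathrm{View}^r_{\bar S}$. It is also a function of $\mathrm{View}^{r-1}_S$, because that view determines $m_r$.

Fix a possible value $o$ of $O$. It fixes $\tau$ and the values $z,z'$ of $Z,Z'$. Given $Z=z$ and $Y=y$, induction on the rounds shows that $O=o$ holds exactly when the following two independent events occur.

1. The string $W$ and the coins of $\bar S$ take the values recorded in $o$.
2. The coins of $S$ make it send $m_1,\dots,m_r$ when it runs on the inputs defined by $(z',y)$ and is fed the public string and shuffle outputs specified by $\tau$.

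The probability of the first event does not depend on $y$. The probability of the second is a function $\Psi(y,z',\tau)$. Hence the conditional law of $(p,Y)$ given $O=o$ is its prior law reweighted by $\Psi(y,z',\tau)$ and normalized. This law depends only on $(z',\tau)$, and therefore so does $(B_x)_x$.

It follows that $B_u$ is a $[0,1]$-valued function of $(\mathrm{View}^{r-1}_S,Z',u)$, and $B_U$ is the same function of $(\mathrm{View}^{r-1}_S,Z',U)$. So
$$\mathbb E[B_u]\le\mathbb E[B_U]+\mathrm{leak}(u\mid\mathrm{View}^{r-1}_S,Z').$$
Together with (1), this proves the lemma. ∎

## 4 The $k$-Fold Nested Common Element Problem

Our first application needs only one split of the parties.

**Definition 4.1.** Fix $v_0\in\mathcal X$. For $j\in[k]$, let $S_j$ be the first $\lfloor n/2\rfloor$ parties if $j$ is odd, and the remaining parties if $j$ is even. Each $i\in S_j$ holds a table $T_{i,j}\in\mathcal X^{\mathcal X}$. The promise is that there are $v_1,\dots,v_k$ such that $T_{i,j}[v_{j-1}]=v_j$ for all $j$ and all $i\in S_j$. Under the promise the analyzer must output $v_k$. On other inputs every output is acceptable.

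For $k=2$, after discarding the unused entries of the first table, this is the nested common element problem with $\alpha=1/2$.

**Theorem 4.2.** *Let $k\ge2$ and $\varepsilon\le1$. Consider a $(k-1)$-round protocol that is $(\varepsilon,\delta)$-differentially private against coalitions of size $\lceil n/2\rceil$. On some input satisfying the promise, it outputs $v_k$ with probability at most*
$$\frac1N+20\,kn\Big(\varepsilon\sqrt{k/N}+\delta\Big).$$

*Proof.* We show by induction that after $j-1$ rounds, the parties outside $S_j$ know almost nothing about $v_j$.

Set $\gamma=1/k$. Independently for each $j$, draw $\Theta_j=(K_j^0,K_j^1,p_j,Y_j)$. Here $K_j^0,K_j^1$ are independent uniform tables, and $(p_j,Y_j)$ is an independent $\gamma$-sample with rows indexed by $S_j$. Let
$$T_{i,j}[x]=K_j^{Y_j[i,x]}[x].$$
Call this distribution $\mu_0$. Define $\mu_j$ by conditioning $\mu_{j-1}$ on $p_j[v_{j-1}]\in\{0,1\}$, and under $\mu_j$ let $v_j=K_j^{b}[v_{j-1}]$ for $b=p_j[v_{j-1}]$.

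Under $\mu_j$, the value $v_j$ is a function of $\Theta_{\le j}$. The later layers $\Theta_{>j}$ keep their original law and are independent of $\Theta_{\le j}$. Inputs drawn from $\mu_k$ satisfy the promise. Let
$$\lambda_j=\mathrm{leak}\big(v_j\mid \mathrm{View}^{j-1}_{\bar S_j},\Theta_{>j}\big)\quad\text{under }\mu_j .$$
We have $\lambda_1=0$, since $v_1$ is uniform and the inputs of $\bar S_1$ do not depend on $\Theta_1$.

For $j\ge2$, apply Lemma 3.1 under $\mu_{j-1}$ to the sample $(p_j,Y_j)$, with $G=S=S_j$, $r=j-1$, and $u=v_{j-1}$. Take $Z=(\Theta_{<j},K_j^0,K_j^1,\Theta_{>j})$. Let $Z'$ consist of $K_j^0,K_j^1,\Theta_{>j}$ and the tables of $S$ in the layers before $j$. Since $S=\bar S_{j-1}$, and $Z'$ is a function of $(\mathrm{View}^{j-2}_S,\Theta_{>j-1})$, we get
$$\mathrm{SD}(\mathcal D_0,\mathcal D_1)\le\eta_\gamma+\lambda_{j-1}/(1-\gamma).$$

Write $V=(\mathrm{View}^{j-1}_{\bar S_j},\Theta_{>j})$. To sample $(V,v_j)$ under $\mu_j$, choose a uniform bit $b$, draw from $\mathcal D_b$, and return $(V,K_j^b[u])$. If we draw from $\mathcal D_{1-b}$ instead, we obtain the law under $\mu_j$ of $V$ together with the *unused* candidate for entry $u$. No input depends on that candidate, so this is the law of $(V,U)$. Therefore $\lambda_j\le\mathrm{SD}(\mathcal D_0,\mathcal D_1)$.

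Solving the recurrence with $(1-1/k)^{-(k-1)}\le e$ gives $\lambda_k\le e\,k\,\eta_\gamma$. The analyzer's view is part of $\mathrm{View}^{k-1}_{\bar S_k}$, so it succeeds under $\mu_k$ with probability at most $1/N+\lambda_k$. ∎

The matching protocols appear in Remark 5.8.

## 5 Possibility and Impossibility for the Shared Pointer Problem

We now give each group of parties one Shamir share [Sha79] of each pointer.

**Definition 5.1 (The shared pointer problem).** Let $q$ be an even divisor of $n$, let $1\le s\le q-1$, and let $k\ge2$. We call $\alpha=1-s/q$ the *threshold* and $k$ the *depth*. Let $\mathcal X=\mathbb F$ be a field of size $N>q$, with distinct nonzero elements $\xi_1,\dots,\xi_q$. The parties form $q$ groups $G_1,\dots,G_q$ of equal size. Each party $i$ holds tables $T_{i,1},\dots,T_{i,k}\in\mathbb F^{\mathbb F}$.

A *route* is a tuple $\mathbf f=(f_1,\dots,f_k)$ of polynomials of degree at most $s$. Its path is given by $v_0=0$ and $v_j=f_j(0)$. A party $i\in G_g$ *accepts* the route if
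$$T_{i,j}[v_{j-1}]=f_j(\xi_g)\quad\text{for all }j\in[k].$$
The promise is that some route is accepted by all parties. The analyzer must then output its endpoint $v_k$. On other inputs every output is acceptable.

The answer is well defined by the following claim.

**Claim 5.2.** *If a set of parties meets more than $s$ groups, then at most one route is accepted by all its members.*

*Proof.* Suppose that two distinct routes are accepted, and let $j$ be the first position where they differ. They have the same $v_{j-1}$. Their $j$-th polynomials thus agree at more than $s$ points, and so are equal, a contradiction. ∎

This section proves three theorems. Write $L=\lceil\log_2N\rceil$.

**Theorem 5.3.** *Let $\varepsilon\le1$, and assume that either*

1. *$r=k-1$ and $t\ge\max\{\alpha,1/2\}\cdot n$, or*
2. *$r=1$ and $t\ge\alpha n$.*

*Consider an $r$-round protocol that is $(\varepsilon,\delta)$-differentially private against coalitions of size $t$. On some input satisfying the promise, it outputs $v_k$ with probability at most*
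$$\frac1N+25\,(q3^q)^r\,n\Big(\frac{\varepsilon}{\sqrt N}+\delta\Big).$$

**Theorem 5.4.** *Let $\varepsilon,\delta,\beta\in(0,1]$ and*
$$\Delta=1+\frac{8q}{\varepsilon\beta}\ln\frac{2^{q+2}}{\beta\delta}.$$
*If $\alpha n\ge\Delta$, the problem has a one-round protocol that fails with probability at most $\beta$ and is $(\varepsilon,\delta)$-differentially private against coalitions of size $\alpha n-\Delta$.*

**Theorem 5.5.** *Let $\varepsilon,\beta\in(0,1]$. If $n\ge qkL\lceil18\varepsilon^{-2}\ln(qkL/\beta)\rceil$, the problem has a $k$-round protocol that fails with probability at most $\beta$ and is $(\varepsilon,0)$-differentially private against all coalitions.*

These theorems give the table in Section 1.1. The upper bound in its middle row comes from applying Theorem 2.4(1) to the output of the $k$-round protocol.

### 5.1 An impossibility result at the threshold

*Proof of Theorem 5.3.* We maintain the invariant that no small union of groups knows the current pointer. To show that one such set $S$ does not learn the next pointer, we erase the shares held outside $S$, one group at a time. Each erasure uses the invariant for a different set, chosen to be disjoint from $S$. The shares that remain at the end carry no information about the pointer.

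In case 2 we may assume that $k=2$. Indeed, fixing $T_{i,j}[x]=x$ for all $j\ge3$ turns a protocol for depth $k$ into a protocol for depth $2$. Thus $r=k-1$ in both cases. Set $\sigma=\min\{s,q/2\}$ in case 1 and $\sigma=s$ in case 2. In either case, the complement of a union of $\sigma$ groups has at most $t$ parties.

**The input distribution.** Let $\gamma=1/3$, $\eta=\eta_{1/3}$, and $\Lambda=q3^q$. Independently for each layer $j$, let $\Theta_j$ consist of the following independent objects:

- a uniform polynomial $f_{j,x}$ of degree at most $s$, for each $x\in\mathbb F$;
- a $\gamma$-sample $(p_{j,g},Y_{j,g})$ with rows indexed by $G_g$, for each $g\in[q]$.

For $i\in G_g$, let
$$T_{i,j}[x]=Y_{j,g}[i,x]\cdot f_{j,x}(\xi_g).$$
Put $v_0=0$ and $v_j=f_{j,v_{j-1}}(0)$. Call this distribution $\mu_0$. Obtain $\mu_j$ from $\mu_{j-1}$ by conditioning on $p_{j,g}[v_{j-1}]=1$ for all $g$.

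Under $\mu_j$, the layers $\Theta_{>j}$ keep their original law and are independent of $\Theta_{\le j}$. Inputs drawn from $\mu_k$ satisfy the promise, with answer $v_k$. For a union of groups $S$, let
$$\lambda_j(S)=\mathrm{leak}\big(v_j\mid\mathrm{View}^{j-1}_S,\Theta_{>j}\big)\quad\text{under }\mu_j .$$

For a uniform polynomial of degree at most $s$, the value at $0$ is uniform and independent of the values at any $s$ nonzero points. Hence $\lambda_1(S)=0$ whenever $S$ consists of at most $s$ groups.

**Claim 5.6.** *Let $2\le j\le k$, and suppose that $\lambda_{j-1}(S')\le\lambda$ for every union $S'$ of $\sigma$ groups. Then $\lambda_j(S)\le\Lambda(\lambda+\eta)$ for every union $S$ of at most $\min\{s,q-\sigma\}$ groups.*

*Proof.* Write $u=v_{j-1}$ and $V=(\mathrm{View}^{j-1}_S,\Theta_{>j})$. For $\omega\in\{0,1\}^q$, let $\mathcal H_\omega$ be the law of $(V,v_j)$ under $\mu_{j-1}$ conditioned on $p_{j,g}[u]=\omega_g$ for all $g$. For the all-ones vector $\mathbf 1$, this is the law of $(V,v_j)$ under $\mu_j$.

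*Erasing one share.* Suppose that $\omega$ and $\omega'$ differ only at $g$, where $G_g$ lies outside $S$. At least $\sigma$ groups lie outside $S$, so there is a union $S'$ of $\sigma$ groups that contains $G_g$ and is disjoint from $S$.

Apply Lemma 3.1 under $\mu_{j-1}$ to the sets $G_g\subseteq S'$, the sample $(p_{j,g},Y_{j,g})$, and round $j-1$. Let $Z$ be all of $\Theta_1,\dots,\Theta_k$ except this sample. Let $Z'$ consist of the tables of $S'$ in the layers before $j$, together with all of $\Theta_{>j-1}$ except this sample. Then $Z'$ is a function of $Z$, and also a function of $(\mathrm{View}^{j-2}_{S'},\Theta_{>j-1})$. The lemma gives
$$\mathrm{SD}(\mathcal D_0,\mathcal D_1)\le\eta+\tfrac32\lambda .$$

Let $E$ be the event that $p_{j,g'}[u]=\omega_{g'}$ for all $g'\ne g$. It is determined by $Z$, and it has probability $3^{-(q-1)}$ under both $\mathcal D_0$ and $\mathcal D_1$. Conditioning both laws on $E$ therefore multiplies their distance by at most $3^{q-1}$. Since $S\subseteq\overline{S'}$, the pair $(V,v_j)$ is a function of $(\mathrm{View}^{j-1}_{\overline{S'}},Z)$. Consequently,
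$$\mathrm{SD}(\mathcal H_\omega,\mathcal H_{\omega'})\le3^{q-1}\big(\eta+\tfrac32\lambda\big).\tag{2}$$

*Erasing all shares outside $S$.* Let $\omega^*$ be the indicator vector of the groups in $S$. Consider the experiment defining $\mathcal H_{\omega^*}$, and fix $\Theta_{<j}$, which fixes $u$. The polynomial $f_{j,u}$ is still uniform and independent of all other randomness.

Every party outside $S$ has $T_{i,j}[u]=0$. So the inputs of all the parties depend on $f_{j,u}$ only through its values at no more than $s$ nonzero points. Hence, under $\mathcal H_{\omega^*}$, the value $v_j=f_{j,u}(0)$ is uniform and independent of $V$.

The marginals of $V$ under $\mathcal H_{\mathbf 1}$ and $\mathcal H_{\omega^*}$ are at least as close as the joint laws. The triangle inequality and at most $q$ applications of (2) now give
$$\lambda_j(S)\le2\,\mathrm{SD}(\mathcal H_{\mathbf 1},\mathcal H_{\omega^*})\le2q\,3^{q-1}\big(\eta+\tfrac32\lambda\big)\le\Lambda(\lambda+\eta).\qquad∎$$

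We return to the theorem. In case 1 we have $\sigma\le\min\{s,q-\sigma\}$, so the claim can be applied successively for $j=2,\dots,k$. In case 2 we apply it once, with $S=\emptyset$. Either way,
$$\lambda_k(\emptyset)\le(\Lambda+\dots+\Lambda^{k-1})\,\eta\le2\Lambda^{r}\eta\le25\,\Lambda^r n\Big(\frac\varepsilon{\sqrt N}+\delta\Big).$$
The analyzer succeeds under $\mu_k$ with probability at most $1/N+\lambda_k(\emptyset)$. ∎

The induction continues past its first step only if two disjoint unions of $\sigma$ groups exist. This is where the proof uses the absence of an honest majority.

### 5.2 Private protocols for the shared pointer problem

#### 5.2.1 One round below the threshold

As in [BHNS20, Section 5.2], parties veto candidates by adding random group elements, and they occasionally veto everything. Here the candidates are entire routes. Below the threshold, the honest parties alone are very likely to veto all routes but at most one.

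> **Protocol RouteVeto**
>
> Let $H$ be an abelian group of size at least $4/\beta$ times the number of routes. Let $\rho=\varepsilon\beta/(8q)$.
>
> 1. Each party becomes *active* with probability $\rho$. Independently, it *jams* with probability $\beta/(2n)$.
> 2. Party $i$ forms a vector $z_i$ indexed by routes. The entry $z_i[\mathbf f]$ is a fresh uniform element of $H$ if the party jams, or if it is active and does not accept $\mathbf f$. Otherwise the entry is $0$.
> 3. The parties compute $z=\sum_i z_i$ using Theorem 2.3 with $\kappa=\delta/8$.
> 4. If exactly one route has $z[\mathbf f]=0$, the analyzer outputs its endpoint. Otherwise it outputs $0$.

*Proof of Theorem 5.4.* We begin with privacy, assuming an ideal addition. Fix a coalition $C$ with $|C|\le\alpha n-\Delta$, and two input vectors that differ at $i\notin C$.

Beyond its own data, the coalition learns $\sum_{l\notin C}z_l$. Let $\mathcal L$ be the set of routes at which no party outside $C$ placed a random element. Given $\mathcal L$, this sum is zero on $\mathcal L$ and has independent uniform entries elsewhere. It thus suffices to show that $\mathcal L$ is differentially private.

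Let $Q$ be the set of active parties outside $C\cup\{i\}$. Its law does not depend on the inputs. For any $s$ groups, at least $\alpha n-|C|-1\ge\Delta-1$ parties lie outside both these groups and $C\cup\{i\}$. By a union bound,
$$\Pr[Q\text{ meets at most }s\text{ groups}]\le2^qe^{-\rho(\Delta-1)}=\beta\delta/4.\tag{3}$$

Fix a set $Q$ that meets more than $s$ groups. By Claim 5.2, its members accept at most one common route $\mathbf f$, and this route does not depend on the input of $i$. If there is no such route, then $\mathcal L=\emptyset$ on both inputs.

Otherwise $\mathcal L$ is either $\emptyset$ or $\{\mathbf f\}$. Let $\zeta$ be the probability that no party outside $C$ jams. Then $\Pr[\mathcal L=\{\mathbf f\}]$ is $\zeta$ if $i$ accepts $\mathbf f$, and $\zeta(1-\rho)$ if it does not. There are at least $n/q$ parties outside $C$, so
$$1-\zeta\ge1-e^{-\beta/(2q)}\ge\beta/(4q).$$
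The probabilities of the two outcomes therefore change by factors of at most
$$\frac1{1-\rho}\le e^\varepsilon\qquad\text{and}\qquad1+\frac{\zeta\rho}{1-\zeta}\le1+\frac\varepsilon2 .$$
With (3), this gives $(\varepsilon,\delta/4)$-differential privacy. The real addition protocol adds at most $(1+e)\delta/8<\delta/2$.

For correctness, suppose that all parties accept $\mathbf f$. Some party jams with probability at most $\beta/2$. By (3) with $C=\emptyset$, the active parties meet at most $s$ groups with probability at most $\beta/4$. If neither event occurs, then $z[\mathbf f]=0$, and every other entry is uniform by Claim 5.2. One of those entries is zero with probability at most $\beta/4$. ∎

#### 5.2.2 Protocols for larger coalitions

*Proof of Theorem 5.5.* Let $h=\lceil18\varepsilon^{-2}\ln(qkL/\beta)\rceil$. In each group choose $kL$ disjoint teams of $h$ parties, one team for each layer and bit position. Set $\hat v_0=0$.

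In round $j$, each member $i$ of a team for layer $j$ publishes its assigned bit of $T_{i,j}[\hat v_{j-1}]$, flipped with probability $1/2-\varepsilon/6$. Everyone takes the majority within each team, interpolates a polynomial from the shares of the first $s+1$ groups, and lets $\hat v_j$ be its value at $0$. Invalid encodings are read as $0$.

Each party uses its input in at most one randomized response, whose likelihood ratio is at most $(3+\varepsilon)/(3-\varepsilon)\le e^\varepsilon$. This gives privacy against every coalition. Under the promise, if $\hat v_{j-1}=v_{j-1}$, each majority in round $j$ is wrong with probability at most $e^{-h\varepsilon^2/18}\le\beta/(qkL)$, by Hoeffding's inequality. A union bound completes the proof. ∎

Next we show that the dependence on $N$ in Theorem 5.3 is nearly optimal.

**Proposition 5.7.** *Fix $k$, $q$, and $c<1$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, a total of $\sqrt N\cdot\mathrm{polylog}(N/\delta)/\varepsilon$ parties suffice to solve the problem in one round, with success probability $9/10$ and $(\varepsilon,\delta)$-differential privacy against coalitions of size $cn$.*

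*Proof.* For each group, layer, entry, and bit position, count the members of the group whose bit is $1$. There are $d=qkNL$ counts, each of sensitivity one. By advanced composition [DRV10], adding independent discrete Laplace noise of scale $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ to every count gives $(\varepsilon,\delta/4)$-differential privacy.

Each party adds such a noise vector to its contribution with probability $\min\{1,\ln(4/\delta)/((1-c)n)\}$. The parties then add their contributions modulo $4n$, using Theorem 2.3 with $\kappa=\delta/8$. Except with probability $\delta/4$, some party outside the coalition adds noise, which proves privacy.

By Markov's inequality and the Laplace tail bound, with probability at least $9/10$ only $O(\log(1/\delta))$ parties add noise, and every count has error at most $\sqrt N\,\mathrm{polylog}(N/\delta)/\varepsilon$. When this error is less than half the size of a group, the analyzer can read every entry on which a group agrees, and hence follow the path. ∎

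**Remark 5.8.** The last two protocols also solve the problem of Section 4. Use the two halves as the groups, and read each pointer directly from the half that holds it. So the dependence on $N$ in Theorem 4.2 is nearly optimal as well. Moreover, for $N=n^6$, negligible $\delta$, $\varepsilon=1$, and any $2\le k\le n/\log^3n$, that problem takes exactly $k$ rounds against coalitions of size $\lceil n/2\rceil$ when $n$ is large.

## 6 The Possible Round Profiles

*Proof of Theorem 1.1.*

**Necessity.** A family that is admissible at $c$ is admissible at every smaller value, so $R$ is non-decreasing. Since $R(0)$ is finite, there is an admissible family at $0$. Its output defines a $(1,n^{-\omega(1)})$-differentially private curator algorithm for the task. Approximate this algorithm within statistical distance $2^{-n}$ using finitely many random bits, and apply Theorem 2.4 with $\kappa=2^{-n}$. This gives $R(0)=1$, and $R(c)\le2$ for $c<1/2$.

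**The task.** Conversely, let $R$ satisfy the three conditions. Let $n\ge2^8$ be a power of two, let $N=n^3$, and let $q$ be the largest power of two not exceeding $(\log_2n)^{1/3}$. Then $q\to\infty$ and $(q3^q)^q=n^{o(1)}$.

For $k\ge2$ let $I_k=\{c:R(c)\ge k\}$. If this interval is nonempty, let $c_k=\inf I_k$ and
$$a_k=\begin{cases}\lfloor qc_k\rfloor&\text{if }c_k\in I_k,\\ \lceil qc_k\rceil+1&\text{otherwise.}\end{cases}$$

The task has a *component* $k$ for every $2\le k\le q$ such that $I_k\ne\emptyset$ and $1\le a_k\le q-1$. This component is the shared pointer problem with depth $k$ and $s=q-a_k$, so its threshold is $\alpha_k=a_k/q$. Each party holds an input for every component, and an output is acceptable if it is acceptable for every component. The inputs have length $n^{3+o(1)}$ at most.

Fix $c\in[0,1)$ and let $r=R(c)$. We show that the task takes exactly $r$ rounds at $c$.

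**The upper bound.** We first check that, for all large $n$, every component $k>r$ satisfies $\alpha_k\ge c+1/q$. For such $k$ we have $c\notin I_k$, so $c_k\ge c$. There are two cases.

- If $c_k=c$, then $c_k\notin I_k$, and so $a_k\ge qc+1$.
- The sequence $(c_k)$ is non-decreasing, so its terms that exceed $c$, if there are any, have a minimum $c^*>c$. For all these terms, $a_k\ge qc^*-1\ge qc+1$ once $q$ is large.

Solve each component $k\le r$ by Theorem 5.5 and each component $k>r$ by Theorem 5.4. Use $\varepsilon=1/q$, $\beta=n^{-1/4}$, and $\delta=e^{-\sqrt n}$. For large $n$ the hypothesis of Theorem 5.5 holds. Also $\Delta=n^{3/4+o(1)}\le n/q$, so $\alpha_kn-\Delta\ge cn$ for every component $k>r$.

Run these protocols in parallel with independent coins, tagging each message with its component. This takes at most $r$ rounds. By basic composition, the result is $(1,qe^{-\sqrt n})$-differentially private against coalitions of size $cn$. It fails with probability at most $qn^{-1/4}=o(1)$.

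**The lower bound.** There is nothing to prove if $r=1$, so let $r\ge2$. Then $c\in I_r$. If $c_r\in I_r$, then $0<c_r\le c$, because $R(0)=1$. Otherwise $0\le c_r<c$. In both cases $1\le a_r\le qc<q$ for large $n$. So component $r$ is present, and $\alpha_r\le c$.

Suppose that an $(r-1)$-round family is admissible at $c$. Fixing the inputs of the other components gives a protocol for component $r$. If $r=2$, case 2 of Theorem 5.3 applies. If $r\ge3$, then $c\ge1/2$ by the assumption on $R$, and case 1 applies. The success probability on some input is therefore at most
$$n^{-3}+n^{1+o(1)}\big(n^{-3/2}+n^{-\omega(1)}\big)=o(1),$$
which contradicts admissibility. Protocols with fewer rounds are excluded too, since they can be padded with idle rounds. ∎

## A Proof of the Fingerprinting Lemma

*Proof of Lemma 2.6.* For each $x$, let $h_x$ be the indicator of an event whose probability given $p[x]=1$ exceeds its probability given $p[x]=0$ by $d_x$. Define
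$$F_x(\phi)=\mathbb E\big[h_x(M(Y))\mid p[x]=\sin^2(\phi/2)\big],$$
so that $d_x=F_x(\pi)-F_x(0)$. Let $D=\{x:0<p[x]<1\}$, and for $x\in D$ put
$$w_{i,x}=\frac{Y[i,x]-p[x]}{\sqrt{p[x](1-p[x])}}.$$
Given $p$, these variables are independent, with mean $0$ and variance $1$.

For $p[x]=\sin^2(\phi/2)$ we have $dp[x]/d\phi=\sqrt{p[x](1-p[x])}$. Differentiating the Bernoulli probabilities of column $x$ gives, for $\phi\in(0,\pi)$,
$$F_x'(\phi)=\sum_i\mathbb E\big[h_x(M(Y))\,w_{i,x}\mid p[x]=\sin^2(\phi/2)\big].$$
Integrate over $\phi$ with weight $\gamma/\pi$ and sum over $x$:
$$\frac\gamma\pi\sum_xd_x=\sum_i\mathbb E[A_i],\qquad\text{where } A_i=\sum_{x\in D}h_x(M(Y))\,w_{i,x}.\tag{4}$$

Fix $i$. Obtain $Y'$ from $Y$ by resampling row $i$ given $p$, and let $A_i'=\sum_{x\in D}h_x(M(Y'))\,w_{i,x}$. Given $p$, the output $M(Y')$ is independent of $(w_{i,x})_x$. Hence $\mathbb E[A_i']=0$ and $\mathbb E[(A_i')^2]\le\mathbb E|D|=\gamma N$.

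For fixed $p,Y,Y'$, the variables $A_i$ and $A_i'$ are the same function applied to $M(Y)$ and to $M(Y')$. This function is bounded in absolute value by $\Gamma=\sum_{x\in D}|w_{i,x}|$, and $\mathbb E[\Gamma]\le\gamma N$. Integrate the privacy inequality over the level sets of its positive and negative parts, and then average over $p,Y,Y'$:
$$\mathbb E[(A_i)_+]\le e^\varepsilon\,\mathbb E[(A_i')_+]+\delta\gamma N,\qquad \mathbb E[(A_i)_-]\ge e^{-\varepsilon}\,\mathbb E[(A_i')_-]-\delta\gamma N .$$
Subtracting, and using $\mathbb E[A_i']=0$ and $\varepsilon\le1$, we obtain
$$\mathbb E[A_i]\le(e^\varepsilon-1)\,\mathbb E|A_i'|+2\delta\gamma N\le2\varepsilon\sqrt{\gamma N}+2\delta\gamma N .$$
There are at most $n$ rows, so (4) yields
$$\frac1N\sum_xd_x\le2\pi n\Big(\frac\varepsilon{\sqrt{\gamma N}}+\delta\Big)\le\eta_\gamma .\qquad∎$$
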